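# When Crowdsourced Queues Meet Heavy Tails: The Delay Threshold of Selfish Human-in-the-Loop Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform learns the state of a queue only when a customer joins it, so a server reported as slow may stay unused long after it has recovered. We determine what this costs under heavy-tailed service. In our model, one customer per slot joins one of $N$ identical first-come-first-served servers with unlimited buffers, and reports the queue length and the elapsed time of the ongoing service. Service times have a non-integer mean $m<N$ and a tail of order $x^{-\beta}$ with $1<\beta<2$. This leaves $s=N-\lfloor m\rfloor$ spare servers. We prove that when customers minimize their own expected wait, the long-run mean wait is finite if
$$(\beta-1)+(\beta-1)^2+\cdots+(\beta-1)^s>1,$$
and infinite if this sum is below $1$. A planner with the same reports attains a finite mean exactly when $s(\beta-1)>1$, as under complete monitoring. The selfish threshold for $\beta$ is the golden ratio when $s=2$, and it decreases only to $3/2$ as $s$ grows. Hence, for $\beta\le 3/2$, no number of servers gives selfish customers a finite mean wait, however light the load. Finally, if $s(\beta-1)>1$ and customers do not know their positions in a long arrival sequence, private recommendations implement the social optimum without payments.

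## I. Introduction

Many service platforms replace sensors by their own users. A customer who visits a restaurant or a checkpoint reports what she sees, and later customers use that report to choose a server. Li, Duan and Shroff [1] call this human-in-the-loop learning (HILL). They observe that a customer's choice creates both congestion and information, so selfish customers may explore a server too often or too rarely. Their unbounded price of anarchy (PoA) comes from over-exploration. Their PoA bound tends to $1$ as servers are added, and they turn to payments because informational mechanisms fail in their worst case. Their model has log-concave service times, finite buffers and a reliable outside server. It leaves open how harmful under-exploration can be.

Other studies of incomplete queue information address different questions. For example, [2] compares customer-generated information with full and no information at one queue, and [3] shows that stale information causes herding. The schemes in [4]–[6] obtain stability or small delay from sparse updates. In [7], a dispatcher observes a queue only when it sends work there, and threshold and index policies are derived for finite Markovian queues. However, these works do not determine when the mean delay is finite under infinite-variance service.

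That question is well understood under complete monitoring. A customer who sees all workloads joins the smallest, which yields the classical multi-server queue. For a regularly varying tail of index $\beta$ and a non-integer load, a long wait then requires one huge service per spare server. The waiting-time tail has exponent $s(\beta-1)$, so every spare server contributes equally [8]–[11].

We ask what a spare server is worth when selfish customers are the only source of information. It is well known that a myopic learner may abandon a good option after a bad experience [12], [13]. In a queueing system the abandonment is temporary, because congestion elsewhere eventually forces someone to look again. Quantifying this feedback raises two technical challenges.

- The first is *the endogenous length of abandonment*. A server is avoided until all others look worse, and they look worse mainly when some of them are avoided too. An upper bound on congestion therefore needs a lower bound on congestion in every smaller system.
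- The second is *the sparsity of observations*. A long service deters customers only if somebody sees that it has been long. Yet successive inspections can be polynomially far apart, so one may never occur at the relevant time scale.

Our main contributions are as follows. All are for the model of Section II, with identical servers, unlimited buffers, a non-integer load, and reports that include the elapsed service time.

- *The exact tail exponent of selfish HILL:* The expected wait quoted to a selfish customer has tail exponent $\sum_{j=1}^s(\beta-1)^j$ (Theorem 1). The value of successive spare servers thus decays geometrically. This decides whether the mean wait is finite, except when the exponent equals $1$.
- *Infinite PoA that extra servers cannot remove:* A simple back-off rule, using the same reports, attains the finite-mean threshold of complete monitoring (Theorem 2). Between the two thresholds, the PoA of a single fixed system diverges with the horizon. For $\beta\le3/2$, this holds for all sufficiently large $N$ (Corollary 1).
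- *A remedy without money:* Whenever a finite mean is attainable, private recommendations implement the optimum over a long horizon, provided that customers do not know their arrival positions (Theorem 3).

Section II presents the model, and Section III formulates the two policies. Section IV compares them, Section V gives the mechanism, and Section VI concludes. The appendices contain all proofs, and Table I lists the main notation.

## II. System Model

There are $N$ identical servers, initially empty. Each has an unlimited buffer and serves in arrival order without preemption. Customer $t\in\{1,2,\dots\}$ arrives at time $t$, joins one server and stays until served. Departures at time $t$ precede her arrival. We write $W_t$ for her wait before service.

The service times $S_1,S_2,\dots$ are positive, independent and identically distributed (i.i.d.). Neither the customers nor the platform know them in advance. Their mean $m$ is the offered load. We assume that $m<N$, that $m$ is not an integer, and that
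$$c_1x^{-\beta}\le \Pr(S>x)\le c_2x^{-\beta}\quad(x\ge1),\qquad 1<\beta<2, \tag{1}$$
for constants $c_1,c_2>0$. Put
$$\theta=\beta-1,\qquad s=N-\lfloor m\rfloor,\qquad \gamma_q=\sum_{j=1}^q\theta^j,\qquad \tau_q=1+\gamma_q .$$
Then $\tau_0=1$, $\tau_q=1+\theta\tau_{q-1}$ and $1/\tau_q>1-\theta$.

**Table I. Main notation**

| Notation | Meaning |
|---|---|
| $m$, $\beta$, $\theta$ | Mean service time, tail index, and $\beta-1$ |
| $s$ | Number of spare servers |
| $k$, $a$ | Last reported queue length and elapsed service time |
| $\alpha$ | Age of information (AoI) of the last report |
| $g(\alpha,k,a)$ | A server's quote, that is, its expected wait |
| $L_t$ | Smallest quote at time $t$ |
| $\overline W^{(m)}_n$, $\overline W^*_n$ | Myopic and optimal mean waits over $n$ customers |

### A. Human-in-the-Loop Information Learning

Just after joining, a customer truthfully reports a pair $(k,a)$. Here $k\ge1$ is the number of customers at her server, including herself. We call the customer in service the *head*, and $a\ge0$ is the time the head has already spent in service. The platform publishes each server's last report and its AoI $\alpha$. It receives no other information.

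The pair $(\alpha,k)$ is the state used in [1]. We add $a$ because service is not memoryless. Given all past reports, the service times of the customers counted in the last reports are independent. Each head's service time is conditioned only on exceeding its reported $a$, and the others have their original law. Thus the $N$ triples $(\alpha,k,a)$ form a Markov *state*.

### B. Customers' Waiting Cost Model

A customer's cost is her wait. Let $R_a$ have the law of $S-a$ given $S>a$, and let $\Sigma_j$ be an independent sum of $j$ service times. The expected wait at a server is
$$g(\alpha,k,a)=\mathbb E\,(R_a+\Sigma_{k-1}-\alpha)^+. \tag{2}$$
We call this the server's *quote*. A server that has never been visited has quote $0$.

## III. Problem Formulation for Myopic and Socially Optimal Policies

### A. The Myopic Policy

**Definition 1 (Myopic policy).** Each customer joins a server with the smallest quote, breaking ties by the smallest label.

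Later arrivals do not affect her wait, so this choice is her exact best response. We call the smallest quote at time $t$ the *level* $L_t$. Since $\mathbb E W_t=\mathbb E L_t$, the mean wait over $n$ customers is
$$\overline W_n^{(m)}=\frac1n\sum_{t=1}^n\mathbb E L_t .$$

### B. The Social Optimum

The planner sees the same reports and chooses a server for each customer. Let $\overline W_n^*$ be the minimum of $\frac1n\sum_{t\le n}\mathbb E W_t$ over its policies. Backward induction shows that the minimum is attained. For $n>N$, we define
$$\mathrm{PoA}_n=\overline W^{(m)}_n\big/\,\overline W^*_n .$$
This ratio refers to one fixed system, with no maximization over its parameters.

## IV. Myopic Policy versus Socially Optimal Policy for PoA Analysis

We first bound the quotes, then derive the exponent of the myopic policy, and finally compare it with the planner. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $N$, on the service law and on fixed small parameters.

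### A. How Long a Bad Report Persists

**Lemma 1.** For all $\alpha\ge1$, $k\ge1$ and $a\ge0$, the quote $g=g(\alpha,k,a)$ satisfies
$$m(k-1)-\alpha\le g\le \big(m(k-1)-\alpha\big)^++C(1+a)+o(k), \tag{3}$$
$$c(1+a)^\beta(a+\alpha)^{-\theta}\le g\le C(k+a)^\beta\alpha^{-\theta}. \tag{4}$$
The term $o(k)$ depends only on $k$. If $\alpha\ge4m(k-1)$, then also
$$g\le C\big((1+a)^\beta+k\big)\alpha^{-\theta}. \tag{5}$$

Appendix A proves Lemma 1. A service seen at age $a$ usually ends within a further time of order $a$. By (4), however, the quote stays above a value $H\ll a$ for a time of order $(a^\beta/H)^{1/\theta}$, which is much longer. For most of that time the server is probably idle, yet nobody wants to check.

### B. The Tail Exponent of the Myopic Policy

The next result bounds how long the system can avoid a high level. For the sake of induction, it includes the overloaded case $s=0$.

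**Proposition 1.** Let $s\ge0$ and $N=\lfloor m\rfloor+s\ge1$. For every $\delta>0$, there is $\delta'>0$ such that, for all large $z$ and uniformly over initial states, the myopic policy satisfies
$$\Pr\Big(\max_{t\le z}L_t<z^{1/\tau_s-\delta}\Big)\le \exp(-z^{\delta'}).$$

Appendices B and C prove Proposition 1. To see where the exponent comes from, suppose that one server is avoided. The others need about $H^{\tau_{s-1}}$ slots to reach level $H$. By (4), the avoided server keeps a quote above $H$ for that long if
$$a^\beta\approx H\cdot H^{\theta\tau_{s-1}}=H^{\tau_s}.$$
A service this long occurs about once in $H^{\tau_s}$ slots. The main work is to show that it is also observed at that age often enough.

**Theorem 1.** In the model of Section II, for every $\delta>0$ and all large $H$, the myopic policy satisfies
$$H^{-\gamma_s-\delta}\le\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\Pr(L_t\ge H)\le\sup_t\Pr(L_t\ge H)\le H^{-\gamma_s+\delta}. \tag{6}$$
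Consequently, $\sup_t\mathbb E W_t<\infty$ if $\gamma_s>1$, and $\overline W^{(m)}_n\to\infty$ if $\gamma_s<1$.

Appendix D proves Theorem 1. The $j$-th spare server adds only $\theta^j$ to the exponent. Hence $\gamma_s<\theta/(1-\theta)$, no matter how many servers there are.

### C. Policy Comparison and PoA Analysis

The planner can afford to inspect a suspicious server much sooner. The following rule adapts the classical idea of exponential back-off [14].

**Definition 2 (Back-off policy).** Send each customer to a server with the smallest index
$$J(\alpha,k,a)=\big(m(k-1)+a-\alpha\big)^+ .$$
An unvisited server has index $0$, and ties go to the smallest label.

The index treats a service seen at age $a$ as if it would last exactly $a$ more slots. It does not depend on $\beta$.

**Theorem 2.** In the model of Section II, if $s\theta>1$, the mean wait of the back-off policy is bounded in $n$, and so is $\overline W_n^*$. If $s\theta\le1$, the mean wait tends to infinity under every policy that routes customer $t$ without knowing $S_t,S_{t+1},\dots$, even if it knows all current workloads.

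Appendix E proves Theorem 2. Its second half is the classical argument with $s$ huge services [9]–[11]. Its first half shows that relying on customer reports does not move the planner's threshold.

For $s\ge2$, let $\beta_s$ be the value of $\beta$ at which $\gamma_s=1$. Since $\gamma_s<s\theta$ and $\gamma_s<\theta/(1-\theta)$, we have $\beta_s>\max\{1+1/s,\,3/2\}$. The two theorems now give the following.

**Corollary 1.** If $s\ge2$ and $1+1/s<\beta<\beta_s$, then $\overline W_n^*$ is bounded and $\mathrm{PoA}_n\to\infty$. In particular, if $\beta\le3/2$, this holds for every $N>\lfloor m\rfloor+1/(\beta-1)$.

**Table II. Tail index above which the mean wait is finite**

| Spare servers $s$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| Planner, $1+1/s$ | 1.500 | 1.333 | 1.250 | 1.200 | 1 |
| Myopic customers, $\beta_s$ | 1.618 | 1.544 | 1.519 | 1.509 | 3/2 |

Selfish customers who see all workloads also attain the planner's threshold [10], [11]. The gap therefore needs both selfishness and customer-generated information. It does not contradict the many-server bound of [1], whose assumptions exclude our setting. It shows that the protection offered by extra servers can fail outside those assumptions.

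## V. Informational Mechanism Design

The loss arises because a customer can tell when she is being asked to inspect a suspicious server. Following the idea of incentivized exploration [15], we conceal this from her.

**Definition 3 (Private recommendation mechanism).** For a horizon $n$, the platform fixes a routing policy and secretly relabels the servers by a uniformly random permutation. It hides all reports and tells each customer only which server the policy selects for her.

We assume that a customer knows $n$ and the policy, but regards her own position as uniform on $\{1,\dots,n\}$. This is a finite-horizon version of the steady-state belief used in queue signaling [16].

**Theorem 3.** Suppose that $s\theta>1$ and customers hold the belief above. Let the platform use the back-off policy or a socially optimal policy. For all large $n$, following the recommendation is a strict best response when all other customers follow theirs. With the optimal policy, this equilibrium has mean wait exactly $\overline W_n^*$.

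Appendix F proves Theorem 3. A customer who deviates picks a server blindly and may land behind a huge service. The expected cost of this grows with $n$, while the cost of following stays bounded.

## VI. Conclusions

We found the tail exponent of selfish HILL for identical servers with infinite-variance service. Each spare server is worth a factor $\beta-1$ times the previous one. As a result, extra capacity cannot give selfish customers a finite mean wait when $\beta\le3/2$. The reports themselves are sufficient, since a back-off rule attains the threshold of complete monitoring.

We have not settled the boundary $\gamma_s=1$ or integer loads. Our proofs also use regular arrivals and reports of the elapsed service time. Whether the same exponent holds when only queue lengths are reported remains open.

## Appendix A: Proof of Lemma 1 and Basic Tools

**Proof of Lemma 1.** By (1), $\Pr(S>x)$ is within constant factors of $(1+x)^{-\beta}$ for all $x\ge0$. Integration gives
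$$c\le \frac{\mathbb E(R_a-x)^+}{(1+a)^\beta(1+a+x)^{-\theta}}\le C. \tag{7}$$
This yields the lower bound in (4) and $\mathbb ER_a\le C(1+a)$. Jensen's inequality and $\mathbb E|\Sigma_j-mj|=o(j)$ then give (3). In particular, $g\le C(k+a)$.

Let $x\ge\max\{2mj,1/2\}$, and let $\Sigma'_j$ be $\Sigma_j$ with each term capped at $x$. Then
$$\mathbb E(\Sigma_j-x)^+\le j\,\mathbb E(S-x)^++\frac{\operatorname{Var}\Sigma_j'}{x-mj}\le Cjx^{-\theta}.$$
Now (5) follows from $g\le\mathbb E(R_a-\alpha/2)^++\mathbb E(\Sigma_{k-1}-\alpha/2)^+$. The upper bound in (4) follows from (5) when $\alpha\ge4m(k-1)$, and from $g\le C(k+a)$ otherwise. ∎

**Lemma 2.** The following hold for large $T$ and $H$.

(a) There is $c_0>0$ with this property. Under any policy as in Theorem 2 and given any past, with probability $1-o(1)$, any $\lfloor m\rfloor$ servers together start serving at most $(1-c_0)T$ of the next $T$ customers within $(1+c_0)T$ slots.

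(b) Under the myopic policy, suppose that at least $cT$ of the customers $t+1,\dots,t+T$ are present at time $t+T$. Then one of them faced a level of at least $c'T$, where $c'>0$ depends only on $c$, $m$ and $N$.

(c) Under the myopic policy, if $t>H$ and $L_t\ge H$, then at least $cH$ customers in $[t-H,t]$ face a level of at least $cH$.

*Proof.* (a) Routing does not use the arriving customer's service time. So the service times subsequently sent to each server can be read from an i.i.d. list. Apply the law of large numbers and $\lfloor m\rfloor<m$.

(b) Some server holds $q\ge cT/N$ of these customers. They are consecutive visitors of that server, and the $p$-th of them reported $k\ge p$. Among the last half, two consecutive ones arrived at most $C$ slots apart. By (3), the later one faced a level of at least $m(q/2-2)-C$.

(c) Since $g\le C(k+a)$, every last report at time $t$ has $k+a\ge H/C$. Between two reports at one server that are $d$ slots apart, $k+a$ grows by at most $2d$. Hence, for a small constant $\eta$, every report filed in $[t-\eta H,t)$ has $k+a\ge H/(2C)$. All but $N$ customers in this window join a server carrying such a report, with AoI at most $\eta H$. Either (3) or (4) gives them a quote of at least $cH$. ∎

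## Appendix B: What Causes a High Level

In this appendix $s\ge1$, the policy is myopic, and the initial state is arbitrary. Customers counted in the initial reports are called *initial*. All others carry their arrival times $j\ge1$ as labels. We assume Proposition 1 for all smaller values of $s$.

Fix a constant $A\ge100+m$ so large that
$$\frac{m(1+12/A)+3N/A}{1-9/A}<\lfloor m\rfloor+1, \tag{8}$$
and put $\varepsilon=A^{-2}$. Fix $\delta>0$ with $2\delta<\min\{\theta,\ 1/\tau_s-(1-\theta)\}$.

### 1) Regular paths

A sample path is *$(t,H)$-regular* if the following hold for every integer $z\ge H$ and every interval $I$ of positive integers contained in $[t-z,t]$.

- **(R1)** For each server, the sum of $\min\{S_j,z^{1-\delta}\}-m$ over the customers $j\in I$ who join it has absolute value at most $\varepsilon z$.
- **(R2)** If $|I|\ge z/100$ and some $p$ servers, $1\le p\le s$, receive no customer during $I$, then $\max_{v\in I}L_v\ge z^{1/\tau_{s-p}-\delta}$.

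**Lemma 3.** Uniformly in $t$ and in the initial state, $(t,H)$-regularity fails with probability at most $\exp(-H^{c})$ for large $H$.

*Proof.* Fix $z$ and $I$. Up to a bias of $o(z)$, the sum in (R1) is a martingale. Its increments are at most $z^{1-\delta}$ in size, and its total conditional variance is at most $Cz^{2-\delta}$. Freedman's inequality [17] bounds the probability of a deviation $x$ by $2\exp(-x^2/(2V+2Bx/3))$, when the increments are bounded by $B$ and the variance by $V$. So (R1) fails with probability at most $2\exp(-cz^\delta)$.

For (R2), fix the $p$ servers. If $p=N$, there is nothing to prove. Otherwise, as long as they receive no customer, the remaining servers evolve as a myopic system with $s-p$ spare servers and the same level. Apply Proposition 1 to that system, with $\delta/2$, from its state at the start of $I$.

Finally, sum over the servers or sets of servers, the $O(z^2)$ intervals, and $z\ge H$. ∎

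A path is *$Y$-settled* if all initial customers leave by time $Y$, every server is visited in $(Y,2Y]$, and $L_v\le Y$ for $v\le2Y$. A path that starts with all servers unvisited counts as $0$-settled.

We call $(t,H)$ *admissible* if $H$ exceeds a sufficiently large constant, the path is $(t,H)$-regular, and the path is $Y$-settled for some $Y\le t/A^4$. We call $(t,H)$ *congested* if $v+AL_v\ge t+AH$ for some $v\le t$.

### 2) Congestion needs $s$ unavailable servers

Given $(t,H)$, define
$$Z=\max\Big\{t+AH,\ \max_{v\le t}(v+AL_v)\Big\},\qquad U_j=Z-j .$$
For $j\le t$, we have $L_j\le U_j/A$ and $U_j\ge AH+t-j$. A server is *marked* if it received a customer $j\le t$ with $S_j>U_j^{1-\delta}$.

If $(t,H)$ is congested, choose $u\le t$ with $Z=u+AL_u$ and put $K=L_u\ge H$. A server is then *stale* if its AoI at time $u$ exceeds $AK$. Write $D_j=W_j+S_j$ for the sojourn time of customer $j$.

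**Lemma 4.** Let $(t,H)$ be admissible.

(a) Every customer $j\le t$ at an unmarked server has $D_j\le(1+9/A)U_j/A$.

(b) If $(t,H)$ is congested, at least $s$ servers are marked or stale.

(c) In that case, let an unmarked stale server have state $(\alpha,k,a)$ at time $u$. The head $h$ in its report is not initial, and
$$U_h\le4\alpha,\qquad a\le S_h\le(4\alpha)^{1-\delta},\qquad m(k-1)\le\alpha/8 .$$

The proof uses neither (R2) nor any property of the nonnegative quotes other than (3).

*Proof.* (a) We use induction over the customers of an unmarked server. Note that the claimed bound implies $D_j\le U_j/2$.

Suppose that the bound holds up to customer $w$, whose report $(k,a)$ has a non-initial head $h$. Since $w-h\le D_h\le U_h/2$, we have $U_h\le2U_w$. The time $D_w$ equals $S_h-a$ plus the service times of the $k-1$ customers in $(h,w]$ at this server. Each of these terms is at most $U_h^{1-\delta}$. Hence (R1) with $z=\lceil U_h\rceil$ gives
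$$|D_w-m(k-1)|\le4\varepsilon U_w,\qquad a\le S_h\le(2U_w)^{1-\delta},\qquad k\le2U_w. \tag{9}$$
The next customer $j$ at this server waits $W_j=(D_w-(j-w))^+$. If $W_j>0$, then $j-w\le U_w/2$, so $U_w\le2U_j$. By (9) and (3), $W_j\le L_j+8\varepsilon U_j$. Adding $S_j\le\varepsilon U_j$ gives the bound for $j$.

It remains to treat a customer $j$ who is the server's first visitor, or whose predecessor reported an initial head. All work ahead of her arrived by time $Y$. By (R1) with $z=\lceil Z\rceil$, this work is finished by time $Y+mY+\varepsilon\lceil Z\rceil\le3\varepsilon Z$. Thus $W_j\le(3\varepsilon Z-j)^+\le3\varepsilon U_j$, and the bound again follows.

(b) We have $u>2Y$, because $v+AL_v\le(2+A)Y<Z$ for $v\le2Y$. So at time $u$ every server has a report with a non-initial head. When $Y=0$, this follows from $K>0$.

Consider a server that is neither marked nor stale, with last visitor $w$. Then $U_w\le2AK$, and its quote is at least $K$. By (3) and (9), its true workload $(D_w-\alpha)^+$ is at least
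$$K-8K/A-o(K)\ge(1-9/A)K.$$

On the other hand, let customer $j<u$ be present at an unmarked server at time $u$. Part (a) gives $u-j\le(1+9/A)(K+(u-j)/A)$, so $u-j\le(1+12/A)K$. By (R1) with $z=\lceil2AK\rceil$, all such customers together brought at most $m(1+12/A)K+3NK/A$ work. By (8), at most $\lfloor m\rfloor$ servers are neither marked nor stale.

(c) Here $U_w=AK+\alpha\le2\alpha$. Use $U_h\le2U_w$, part (a) and (9). ∎

### 3) Unavailable servers need large service times

For $1\le q\le s$, call a customer $j\le t$ *$q$-large at $(t,H)$* if
$$S_j^\beta\ge d^{\theta-2\delta}\max\{H,\ d^{1/\tau_{q-1}}\},\qquad\text{where } d=H+t-j. \tag{10}$$
This condition weakens as $q$ grows and strengthens as $t$ or $H$ grows. A *$q$-certificate* is a list of distinct customers $j_1,\dots,j_q$ in which $j_p$ is $p$-large. These notions depend only on the i.i.d. service times.

**Lemma 5.**

(a) A $q$-large customer exists with probability at most $CH^{-\theta^q+O(\delta)}$. A $q$-certificate exists with probability at most $CH^{-\gamma_q+O(\delta)}$.

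(b) Every marked server has a $1$-large customer. If $(t,H)$ is admissible and congested, there is an $s$-certificate.

(c) Let $s\ge2$, and let $(t,H)$ be admissible and congested. Suppose that customer $t_0\le t$ starts service by time $t_0+AH/4$ and has not left by time $t$. Suppose also that no customer before $t_0$ is $s$-large. Then the customers after $t_0$ contain an $(s-1)$-certificate.

*Proof.* (a) By (1), the expected number of $q$-large customers is at most
$$C\sum_{d\in H+\{0,1,\dots\}}\frac{d^{-\theta+2\delta}}{\max\{H,d^{1/\tau_{q-1}}\}}\le CH^{(1-\theta+2\delta)\tau_{q-1}-1}=CH^{-\theta^q+2\delta\tau_{q-1}} .$$
Here we split the sum at $d=H^{\tau_{q-1}}$ and used $(1-\theta)\tau_{q-1}=1-\theta^q$. By independence, the expected number of certificates is at most the product of these bounds.

(b) Since $H\le d\le U_j$ and $\beta<2$, the inequality $S_j>U_j^{1-\delta}$ implies (10) with $q=1$.

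By Lemma 4, we can choose $s$ servers that are marked or stale. Order the unmarked ones by decreasing AoI at time $u$. Let the $p$-th have AoI $\alpha$ and head $h$, and let $I$ be the set of integers in $[u-\alpha/2,u-1]$.

The first $p$ of these servers receive no customer during $I$. Also $t-u\le AK<\alpha$, so (R2) applies with $z=2\alpha$. On $I$ and at time $u$, the level is at most this server's quote, which we bound by (5) and Lemma 4(c). Therefore
$$\max\{K,(2\alpha)^{1/\tau_{s-p}-\delta}\}\le CS_h^\beta\alpha^{-\theta}+C\alpha^{1-\theta}. \tag{11}$$
The last term is negligible against the left side, because $1/\tau_{s-p}-\delta>1-\theta$. Hence
$$S_h^\beta\ge c\,\alpha^{\theta-\delta}\max\{H,\alpha^{1/\tau_{s-p}}\}.$$
As $H+t-h\le U_h\le4\alpha$, customer $h$ is $(s-p+1)$-large. The marked servers supply the remaining entries of the certificate. The entries are distinct because they belong to different servers.

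(c) Choose $s-1$ marked or stale servers other than that of $t_0$, and order them as in (b). The customers found in (b) are $s$-large, so they arrived after $t_0$. For the $p$-th unmarked server, this gives $t_0<u-\alpha$. Throughout $I$, customer $t_0$ has thus been in service for at least $\alpha/2-AH/4\ge\alpha/4$.

If her server is visited twice during $I$, then (4) shows that the second visitor faces a level of at least $c\alpha$. Otherwise, $I$ has a subinterval of length at least $\alpha/5$ in which $p+1\le s$ servers receive no customer, and (R2) applies. In both cases (11) holds with $p+1$ in place of $p$. So $h$ is $(s-p)$-large, as required. ∎

## Appendix C: Proof of Proposition 1

We use induction on $s$. It suffices to show that, for each small $\eta>0$ and all large $H$, uniformly over initial states,
$$\Pr\big(L_t\ge H\text{ for some }t\le H^{\tau_s+O(\eta)}\big)\ge H^{-O(\eta)}, \tag{12}$$
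where the implied constants do not depend on $\eta$. By the Markov property, $H^{O(\eta)}$ successive attempts then all fail with probability at most $\exp(-H^\eta)$. Taking $\eta$ small gives the proposition.

For $s=0$, apply Lemma 2(a) and (b) with $T=\lceil CH\rceil$.

For $s=1$, use the same $T$. With probability at least $c$, one of the first $T^\beta$ customers has service time above $T$. Consider the $T$ customers after the first such customer. Those who join her server cannot leave during these $T$ slots, and there are only $\lfloor m\rfloor$ other servers. So Lemma 2(a) and (b) give (12).

Now let $s\ge2$, and put
$$\kappa=\frac{\beta\tau_{s-1}}{\tau_s}>1,\qquad\text{so that}\qquad \theta+\frac1{\tau_{s-1}}=\frac\beta\kappa .$$
We will show that a service inspected at age $w$ is next inspected at about age $w^\kappa$. We force one early inspection, which is cheap in probability, so that a later inspection falls at the age we need.

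Choose an integer $M$ with $\kappa^{-M}\le\eta$. Then choose $\zeta>0$ small in terms of $\eta$ and $M$, and choose $\delta$ small in terms of $\zeta$. Set
$$T_1=\lceil H^{\tau_{s-1}+\eta}\rceil,\qquad x=H^{(\tau_s+\eta)/\beta},\qquad X=x^{1+4\eta},\qquad T=\lceil X^\beta H^\eta\rceil,$$
$$b=\lceil x^{(1+3\eta)\kappa^{-M}}\rceil,\qquad y=b^{(1-\theta)/2},\qquad f=\lceil C_1b^{1-\beta\eta}\rceil .$$
The constant $C_1$ is fixed in Step 4. Note that $T=H^{\tau_s+O(\eta)}$, $b\le H^{O(\eta)}$, $x\le T_1$, and $X+T_1=o(T)$.

**Step 1: A favorable event.** Let $E_0$ be the event that no server's first visitor $v$ satisfies $v\le T_1$, $L_v<H$ and $W_v>T_1$. Since $L_v$ is the conditional mean of $W_v$, Markov's inequality gives $\Pr(E_0)\ge1-NH/T_1\to1$.

Call $t\in(T,2T]$ *clean* if no customer is $s$-large at $(t-1,y)$. By Lemma 5(a) and Markov's inequality, at least $T/2$ such times are clean with probability $1-o(1)$. Cleanliness depends only on $S_1,\dots,S_{t-1}$, and $TX^{-\beta}\to\infty$. So with probability $1-o(1)$, some clean $t$ has $S_t>3X$. Let $t_0$ be the first one, and call her server the *tagged* server.

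We generate the later service times as follows. The first customer to join server $i$ during $(t_0+b,t_0+b+f]$ receives an auxiliary service time $S_i'$. Every other customer $j$ receives $S_j$. The variables $S'_1,\dots,S'_N$ are independent copies of $S$, so the law of the process is unchanged.

Let $E_1$ be the event that all $S_i'$ lie in $(f,C_2f]$. For a large constant $C_2$, (1) gives $\Pr(E_1)\ge cb^{-\beta N}$.

For each $\ell\in\{4b,8b,16b,\dots\}$ with $\ell\le X$, put
$$H_\ell=\ell^\zeta\max\{\ell^{1/\tau_{s-1}},\ f^\beta\ell^{-\theta}\}.$$
Then $4y\le H_\ell\le\ell$. Choose at most $C\ell/H_\ell$ integer *grid times* in $(t_0+\ell,t_0+2\ell]$, so that each time in this interval is at most $H_\ell$ before a grid time.

Let $E_2$ be the event that the sequence $(S_j)_{j>t_0}$ has no $(s-1)$-certificate at $(t,H_\ell)$, for any $\ell$ and any of its grid times $t$. Given the past up to $t_0$, Lemma 5(a) shows that $E_2$ fails with probability at most
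$$\sum_\ell C\ell H_\ell^{-\tau_{s-1}+O(\delta)}\le\sum_\ell C\ell^{-\zeta+O(\delta)}=o(1).$$

Let $E$ be the event that $t_0$ exists, that $E_0$, $E_1$ and $E_2$ hold, and that the path is $(t,y)$-regular for all $t\le3T$. The event $E_0$ is determined before $t_0$, and $E_1$ is independent of $E_0$, $t_0$ and $E_2$. By Lemma 3, regularity fails with probability smaller than any power of $H$. Thus $\Pr(E)\ge H^{-O(\eta)}$.

To prove (12), suppose that $E$ holds and that $L_v<H$ for all $v\le3T$. We derive a contradiction.

**Step 2: Consequences of a low level.** By (R2) with $p=1$, every server is visited in every $T_1$ consecutive slots of $[1,3T]$. Together with $E_0$, this makes the path $2T_1$-settled. So $(t,H')$ is admissible whenever $T\le t\le3T$ and $H'\ge y$.

Moreover,
$$\text{no report filed in }[1,3T-T_1]\text{ has }a\ge x. \tag{13}$$
Otherwise, by (4), the next visitor of that server would face a level of at least
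$$cx^\beta(x+T_1)^{-\theta}\ge cH^{1+(1-\theta)\eta}>H.$$

**Step 3: The level during the tagged service.** Since $t_0$ is clean, Lemma 5(b) shows that $(t_0-1,y)$ is not congested and has no marked server. Lemma 4(a) gives $D_j\le(Ay+t_0-j)/2$ for all $j<t_0$. So every customer whom $t_0$ finds arrived within the last $Ay$ slots, and $t_0$ starts service by time $t_0+Ay$.

From now on, we measure time from $t_0$. A report filed at the tagged server at time $w\in[0,3X]$ satisfies
$$k+a\le2(w+Ay)+1,\qquad\text{and}\qquad w/2\le a\le w\ \text{ if }w\ge2Ay. \tag{14}$$

The hypotheses of Lemma 5(c) concerning $t_0$ hold at every grid pair $(t,H_\ell)$. A customer with an auxiliary service time is not large at such a pair. Indeed, she has $d\ge\ell/2$, so the right side of (10) is at least $c\ell^{\zeta-2\delta}f^\beta>(C_2f)^\beta$.

By $E_2$, no grid pair is therefore congested. This gives $L_v\le2H_\ell$ on $(\ell,2\ell]$, and hence
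$$L_v\le Cv^\zeta\max\{v^{1/\tau_{s-1}},\ f^\beta v^{-\theta}\}\qquad(4b<v\le X). \tag{15}$$

**Step 4: The forced inspection.** We claim that the tagged server is visited during $[b^{1-\eta},2b]$. If not, (14) and (4) bound its quote on $(b,2b]$ by
$$Cb^{\beta(1-\eta)-\theta}=Cb^{1-\beta\eta},$$
where $C$ does not depend on $C_1$.

On $E_1$, however, all $f$ customers arriving in $(b,b+f]$ are still present at time $b+f$. By Lemma 2(b), one of them faces a level of at least $c'f$. For large $C_1$, this exceeds the tagged server's quote, which is impossible.

**Step 5: The later inspections.** Let $w_0\in[b^{1-\eta},4b]$ be the last visit to the tagged server by time $4b$. Let $w_1<w_2<\cdots$ be the subsequent visits. We claim that
$$w_i^{\kappa-O(\zeta)}\le w_{i+1}\le w_i^{\kappa+2\zeta}\qquad(0\le i<M). \tag{16}$$
For small $\zeta$, we have $(4b)^{(\kappa+2\zeta)^M}\le X$. So, by induction on $i$, all times considered below are at most $X$.

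For the upper bound, put $\alpha=\lceil w_i^{\kappa+\zeta}\rceil$ and suppose that there is no visit in $(w_i,w_i+\alpha]$. Apply (R2) with $p=1$ to the second half of this interval. With (4) and (14), this gives
$$\alpha^{1/\tau_{s-1}-\delta}\le Cw_i^\beta\alpha^{-\theta}.$$
Equivalently, $\alpha^{\beta/\kappa-\delta}\le Cw_i^\beta$. This is false because $\delta$ is small in terms of $\zeta$.

For the lower bound, put $v=w_{i+1}>4b$. By (4) and (14), $L_v\ge cw_i^\beta v^{-\theta}$. Then (15) gives
$$w_i^\beta\le Cv^\zeta\max\{v^{\beta/\kappa},f^\beta\}.$$
We have $w_i/f\ge cb^{\theta\eta}$ and $v\le X\le b^{2\kappa^M}$. For small $\zeta$, the inequality therefore cannot hold with $f^\beta$ as the maximum. So $w_i^\beta\le Cv^{\beta/\kappa+\zeta}$, which completes the proof of (16).

Since $(1-\eta)(1+3\eta)>1$, iterating (16) gives $2x\le w_M\le X$ for small $\zeta$. By (14), the report at time $w_M$ has $a\ge x$. This contradicts (13), so (12) holds. ∎

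## Appendix D: Proof of Theorem 1

The system starts with all servers unvisited, so it is $0$-settled. If $L_t\ge H$, then $(t,H)$ is congested. Lemmas 3 and 5 give, uniformly in $t$,
$$\Pr(L_t\ge H)\le\exp(-H^c)+CH^{-\gamma_s+O(\delta)}.$$
Since $\delta$ can be taken arbitrarily small, the upper bound in (6) follows.

For the lower bound, let $H'=\lceil H/c\rceil$ with $c$ as in Lemma 2(c). Cut time into blocks of length $H'+\lceil H^{\tau_s+\delta/2}\rceil$. By Proposition 1, with probability at least $1/2$, the level reaches $H'$ in a given block after its first $H'$ slots. By Lemma 2(c), that block then contains at least $H$ customers facing a level of at least $H$. Dividing by the block length gives the lower bound in (6).

If $\gamma_s>1$, integrating the upper bound gives $\sup_t\mathbb EL_t<\infty$. If $\gamma_s<1$, take $\delta<1-\gamma_s$. Then $\liminf_n\overline W_n^{(m)}\ge H^{1-\gamma_s-\delta}$ for all large $H$, so the limit is infinite. ∎

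## Appendix E: Proof of Theorem 2

**Sufficiency.** Let $\widetilde L_t$ be the smallest index at time $t$ under the back-off policy. The index $J$ satisfies (3), and the probability bound for (R1) holds under any policy. So Lemma 4 applies with $\widetilde L$ in place of $L$, where regularity now means (R1) alone.

Suppose that $\widetilde L_t\ge H$ on a regular path. By Lemma 4(c), an unmarked stale server would have
$$m(k-1)+a\le\alpha/8+(4\alpha)^{1-\delta}<\alpha .$$
Its index at time $u$ would then be $0<K$, which is impossible. Hence $s$ servers are marked, and there are $s$ distinct $1$-large customers. The count in Lemma 5(a) gives
$$\Pr(\widetilde L_t\ge H)\le CH^{-s\theta+O(\delta)}.$$
So $\sup_t\mathbb E\widetilde L_t<\infty$ when $s\theta>1$.

Let $\alpha_t$ be the AoI of the server chosen for customer $t$, with $\alpha_t=0$ if it is unvisited. Her conditional expected wait satisfies
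$$g\le C(k+a)\le C(1+\widetilde L_t+\alpha_t).$$
At each server, the $\alpha_t$ are gaps between successive visits, so $\sum_{t\le n}\alpha_t\le Nn$. The mean wait is therefore bounded.

**Necessity.** Cut time into windows of $s+1$ phases, each of length $T$. Call a server *closed* once it has received a customer with service time above $(s+3)T$ in the current window. A later customer of the window who joins a closed server waits at least $T$.

In each phase, read the service times of customers joining open servers from a fresh i.i.d. list. With probability at least $cT^{-\theta}$, one of its first $\lfloor T/2\rfloor$ entries exceeds $(s+3)T$. In that case, either a new server closes, or at least half of the phase's customers join closed servers.

With probability at least $cT^{-s\theta}$, this happens in each of the first $s$ phases. Then either $T/2$ customers wait at least $T$, or at most $\lfloor m\rfloor$ servers remain open. In the latter case, Lemma 2(a) shows that, with probability $1-o(1)$, at least $c_0T$ customers of the last phase wait at least $c_0T$.

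It follows that, under every policy,
$$\frac1n\sum_{t\le n}\Pr(W_t\ge x)\ge cx^{-s\theta}\qquad\text{for } C\le x\le cn .$$
Integrating over $x$ shows that the mean wait tends to infinity when $s\theta\le1$. ∎

## Appendix F: Proof of Theorem 3

Since $s\theta>1$, we have $N\ge2$. By Theorem 2, both policies have mean wait at most a constant $C_0$ for every $n$.

Because the relabeling is uniform, the recommended physical server is independent of the customer's position and of the history in internal labels. So following the recommendation costs her at most $C_0$ in expectation. Given the recommendation, any other fixed physical server has an internal label that is uniform among the $N-1$ labels not selected.

Let $V(t)$ be the total workload just before customer $t$ joins. Any deviation therefore has expected cost
$$\frac1{n(N-1)}\sum_{t\le n}\mathbb E\,[V(t)-W_t].$$
Under any policy, $V(t)\ge\sum_{j<t}(S_j-(t-j))^+$. By (1), the right side has mean at least $c(t-1)^{1-\theta}$. So a deviation costs at least $(cn^{1-\theta}-C_0)/(N-1)$, which exceeds $C_0$ for all large $n$. ∎

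## References

[1] H. Li, L. Duan, and N. B. Shroff, "When mobile crowdsourcing meets queueing systems: Human-in-the-loop learning," arXiv:2606.18392, 2026.

[2] J. Wang and M. Hu, "Efficient inaccuracy: User-generated information sharing in a queue," *Management Science*, vol. 66, no. 10, pp. 4648–4666, 2020.

[3] M. Mitzenmacher, "How useful is old information?" *IEEE Transactions on Parallel and Distributed Systems*, vol. 11, no. 1, pp. 6–20, 2000.

[4] M. van der Boor, S. Borst, and J. van Leeuwaarden, "Hyper-scalable JSQ with sparse feedback," arXiv:1903.02337, 2019.

[5] S. Vargaftik, I. Keslassy, and A. Orda, "LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers," arXiv:2003.02368, 2020.

[6] X. Zhou, N. Shroff, and A. Wierman, "Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers," arXiv:2002.08908, 2020.

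[7] S. Chadaga and E. Modiano, "Load balancing with partial queue information: Threshold optimality and indexability," arXiv:2609.28219, 2026.

[8] A. Scheller-Wolf and K. Sigman, "Delay moments for FIFO GI/GI/s queues," *Queueing Systems*, vol. 25, 1997.

[9] W. Whitt, "The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution," *Queueing Systems*, vol. 36, 2000.

[10] A. Scheller-Wolf and R. Vesilo, "Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues," *Queueing Systems*, vol. 54, 2006.

[11] S. Foss and D. Korshunov, "On large delays in multi-server queues with heavy tails," *Mathematics of Operations Research*, vol. 37, 2012; arXiv:1104.3192.

[12] M. Rothschild, "A two-armed bandit theory of market pricing," *Journal of Economic Theory*, vol. 9, 1974.

[13] J. Denrell and J. G. March, "Adaptation as information restriction: The hot stove effect," *Organization Science*, vol. 12, 2001.

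[14] R. M. Metcalfe and D. R. Boggs, "Ethernet: Distributed packet switching for local computer networks," *Communications of the ACM*, vol. 19, 1976.

[15] I. Kremer, Y. Mansour, and M. Perry, "Implementing the 'wisdom of the crowd'," *Journal of Political Economy*, vol. 122, 2014.

[16] D. Lingenbrink and K. Iyer, "Optimal signaling mechanisms in unobservable queues," *Operations Research*, vol. 67, 2019.

[17] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, 1975.
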